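# The resolution limit of the Bernstein–von Mises phenomenon for a continuous distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ independent observations from a continuous distribution function $F$, and the error of the empirical distribution function at $k$ sample quantiles with equally spaced ranks. We ask how large $k$ can be if the posterior law and the sampling law of this error are to merge in total variation at almost every $F$ drawn from one fixed prior. We construct a prior on continuous distributions for which they merge whenever $k=O(\sqrt{n\log\log n})$. Conversely, if $k\ge\sqrt n(\log\log n)^{1/2+\epsilon}$, then for every prior and prior-almost every continuous $F$ the two laws become singular along a subsequence. Beyond this threshold, therefore, the Bernstein–von Mises statement can hold only on sets of continuous distributions with null prior mass. The predictive distribution of our prior also satisfies Hill's rule $A_n$ asymptotically, at prior-almost every $F$.

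**AMS subject classifications:** Primary 62G20, 62G30; secondary 60G57, 62G15.

**Keywords and phrases:** Nonparametric Bernstein–von Mises theorem, total variation, order statistics, Hill's rule.

## Introduction

In a regular parametric model, the posterior law and the sampling law of the estimation error merge in total variation. This is the Bernstein–von Mises (BvM) theorem, and it is the reason why credible sets can be used as confidence regions. Cox [5] and Freedman [8] showed that it fails for natural Gaussian priors in infinite dimensions.

Leahu [15] then determined which diagonal Gaussian priors restore it in the white noise model. All of them are rougher than the noise, and the roughest satisfy the theorem at almost all of their own draws. He concluded that positive results require a prior giving no mass to the parameter space. His analysis raises two questions that make sense far outside the Gaussian setting. How much of an infinite-dimensional parameter can obey the total variation theorem at the draws of the prior itself? And is the null mass requirement a feature of Gaussian priors, or of all priors?

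We study both questions for the estimation of a continuous distribution function $F$ from a sample $X=(X_1,\dots,X_n)$. Let $F_n$ be the empirical distribution function. Select every $b$-th order statistic, so that the line is cut into $k\approx n/b$ blocks, and put
$$\Delta=\big((F_n-F)(X_{(jb)})\big)_{1\le j<k}.$$
The BvM statement at resolution $k$ is
$$\mathbb E_F\|\mathfrak L(\Delta|X)-\mathfrak L(\Delta|F)\|\to0. \tag{1}$$
The sampling law of $\Delta$ does not depend on $F$, so each Borel set $B$ gives an exact distribution-free confidence region $\{F:\Delta\in B\}$. Statement (1) says that all these regions are simultaneously credible sets of asymptotically the same level.

Much is known about weak versions of (1). They hold for the Dirichlet process [16], and Castillo and Nickl [3, 4] developed a general theory in weak topologies. Hjort and Walker [11] treat a fixed number of quantiles. The total variation theorems for discrete distributions in [1, 13] allow a growing dimension, but this dimension is $o(\sqrt n)$ and the prior is specified for each dimension. These are sufficient conditions, and they do not say what the best prior can achieve.

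The exact version of (1) at full resolution is an old problem. It implies Hill's rule $A_n$, under which the next observation is equally likely to fall in each of the $n+1$ gaps of the sample. This rule also underlies conformal prediction. No countably additive prior on continuous distributions satisfies it [10], although finitely additive models do [14]; see [6] for a recent discussion.

We reach three conclusions.

- One prior on continuous distributions satisfies (1) at almost all of its draws, for every $k=O(\sqrt{n\log\log n})$. At almost all of its draws it also satisfies Hill's rule asymptotically.
- If $k\ge\sqrt n(\log\log n)^{1/2+\epsilon}$, then under any prior the upper limit in (1) equals one at almost every continuous $F$.
- Above this threshold, Leahu's null mass principle holds for all priors. The principle is not vacuous, since the Dirichlet process gives no mass to the continuous distributions and satisfies (1) at each of them whenever $k=o(n)$.

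Section 1 presents two known random structures. Section 2 contains the model, the prior and the positive theorem, and Section 3 the negative theorem. Two technical estimates are stated in Section 4 (Appendix). All proofs are in Section 5.

## Notations and conventions

We write $\mathfrak L(\cdot|\cdot)$ for conditional laws and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The Lebesgue measure of a set $A$ is $|A|$, and $|\cdot|_1$, $|\cdot|_2$ are the usual norms of a vector. Gamma laws have scale one. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $F$, and $n$ is taken large throughout.

A prior is a probability measure on the set of all distribution functions on $\mathbb R$. It never depends on $n$. The set of continuous distribution functions is $\mathcal C$. Finally,
$$\varphi_\gamma(n)=n\,(\log\log n)\,(\log\log\log n)^\gamma .$$

## 1. Preliminary results on random partitions and labels

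The first structure is the interval partition of a stable bridge; see Pitman [17]. Let $0<\delta\le1/2$ and $\alpha=1-\delta$.

**Lemma 1.** *There is a random family $\mathcal P_\delta$ of disjoint open subintervals of $(0,1)$, of total length one, which has the following properties when rescaled to an interval of length $x$.*

*(i) For $K\ge1$, the mean measure of the endpoints of $K$-tuples of members, listed from left to right, has density*
$$c_{K,\delta}\,x^{\delta}\prod_{h=0}^K y_h^{-\delta}\prod_{h=1}^K z_h^{\delta-2}. \tag{2}$$
*Here the $z_h$ are the lengths of the $K$ members, and the $y_h$ are those of the complementary intervals.*

*(ii) The endpoints of a member picked with probability proportional to its length have density*
$$c_{1,\delta}\,x^{\delta-1}y_0^{-\delta}z_1^{\delta-1}y_1^{-\delta}. \tag{3}$$
*Given this member, its two flanks carry independent rescaled copies of $\mathcal P_\delta$.*

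The proportions in (ii) are Dirichlet$(\alpha,\delta,\alpha)$. The relative length $Z$ of the picked member is therefore Beta$(\delta,2\alpha)$, with density at most $2\delta z^{\delta-1}$. Thus
$$\mathbb EZ\le\delta,\qquad \mathbb P(s\le-\log Z\le s')\le2(e^{-\delta s}-e^{-\delta s'}). \tag{4}$$

The *$R$-round truncation* of $\mathcal P_\delta$ is obtained by picking a member as in (ii), then one in each flank, and so on for $R$ rounds. It consists of $2^R-1$ members and $2^R$ leftover flanks, which we call *remainders*. The expected sum of the squared relative lengths of the remainders is
$$\big(2\alpha/(2+\alpha)\big)^R\le(2/3)^R. \tag{5}$$

The second structure is an increasing sequence whose subsequences do not reveal their positions. Gravin, Sun and Tang [9, Lemma 2.4] prove the following; see also Jakobsen [12].

**Indistinguishability Theorem:** *For every $M$ and $\epsilon>0$ there are bounded random positive integers $\xi_1<\dots<\xi_M$ such that $\|\mathfrak L(\xi_A)-\mathfrak L(\xi_B)\|\le\epsilon$ for all $A,B\subset\{1,\dots,M\}$ of equal size. Here $\xi_A$ is the subtuple indexed by $A$.*

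Call an $r$-tuple $x$ *$\eta$-neutral* if $\mathbb P(\xi_A=x)\le e^\eta\,\mathbb P(\xi_B=x)$ for all $A,B$ of size $r$.

**Lemma 2.** *For every $M$ and $\eta>0$, the vector $\xi$ can be chosen so that all its subtuples are $\eta$-neutral with probability at least $1-\eta$.*

## 2. The sampling model

Given $F$, let $X_1,X_2,\dots$ be independent with distribution function $F$. For an integer $1\le b=b_n\le(n+1)/2$, put
$$k=k_n=\lfloor(n+1)/b\rfloor,\qquad V=\big(F(X_{(jb)})\big)_{1\le j<k}.$$
We call these $k-1$ order statistics *selected*.

For $F\in\mathcal C$, the sampling law $\lambda$ of $V$ is that of the corresponding uniform order statistics. Its $k$ increments are Dirichlet$(b^{(1)},\dots,b^{(k)})$, where $b^{(j)}=b$ for $j<k$ and $b^{(k)}=n+1-(k-1)b$. Since $\Delta_j=jb/n-V_j$, the distance in (1) equals
$$d_n=\|\mathfrak L(V|X)-\lambda\|.$$
The posterior is conditioned on the whole sample.

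**Definition.** The BvM statement holds at $F\in\mathcal C$ if $\mathbb E_Fd_n\to0$. It holds for $\Theta\subset\mathcal C$ if it holds at every $F\in\Theta$.

The statement is easy to obtain if the prior may ignore $\mathcal C$.

**Proposition 1.** *For a Dirichlet process prior [7] with base measure of total mass $A$, and its conjugate posterior, $d_n\le(A+1)/\sqrt b$ whenever $b\ge3$ and the observations are distinct. Hence the BvM statement holds for $\mathcal C$ if $k_n=o(n)$.*

### 2.1. The BvM statement at the draws of the prior

**Theorem 1.** *There is a prior $\pi$ with $\pi(\mathcal C)=1$ such that $\pi$-almost every $F$ has the following properties.*

*(i) The BvM statement holds at $F$ for every sequence $(b_n)$ such that $k_n^2=O(\varphi_\gamma(n))$ for some $\gamma<1$.*

*(ii) With $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$, the predictive distribution satisfies*
$$\mathbb E_F\sum_{r=0}^n\Big|\mathbb P\big(X_{(r)}<X_{n+1}<X_{(r+1)}\,\big|\,X\big)-\frac1{n+1}\Big|\to0.$$

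As in [11], we define the prior through a recursively constructed quantile function. For $l\ge1$ put
$$a_l=2^{2^l},\quad \delta_l=\exp(-e^{a_l}),\quad R_l=\lceil\delta_{l+1}^{-2}\rceil,\quad M_l=2^{R_l+1}-1,\quad \eta_l=\frac{2^{-l}}{M_1\cdots M_{l-1}}.$$
The only *cell* of level $0$ is $(0,1)$. Independently for each cell of level $l-1$, do the following.

1. Draw $\delta\in[\delta_{l+1},\delta_l]$ with $\log\log(1/\delta)$ uniform on $[a_l,a_{l+1}]$.
2. Cut the cell into $M_l$ cells of level $l$, by the $R_l$-round truncation of a rescaled copy of $\mathcal P_\delta$.
3. Label these from left to right by an independent vector from Lemma 2, with $M=M_l$ and $\eta=\eta_l$.

By (4) and (5),
$$\mathbb E\sum_{I\text{ of level }l}|I|^2\le2\delta_l, \tag{6}$$
so the mesh tends to zero almost surely.

Let $B_l-2$ be a deterministic integer bound for the labels of level $l$. For $u$ not an endpoint of a cell, let $\xi_l(u)$ be the label of its cell of level $l$, and set
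$$Q(u)=\sum_{l\ge1}\frac{\xi_l(u)}{B_1\cdots B_l}.$$
Then $Q$ is strictly increasing, and the number $Q(u)$ determines all the labels $\xi_l(u)$. The function $F(x)=|\{Q\le x\}|$ is continuous and satisfies $F(Q(u))=u$. The prior $\pi$ is the law of $F$.

We realise the sample as $X_r=Q(U_r)$ with independent uniform $U_r$, which we call the *sample points*. Put $\mathbf U=(U_{(1)},\dots,U_{(n)})$. We write $\mathbb E_\omega$ for expectation over the sample points, with all cells and labels fixed.

### 2.2. The structure of the posterior

Put $i=\lfloor\log\log n\rfloor$, so that $e^i\le\log n<3e^i$. Let $l_0$ be the largest $l$ with $R_l\le60e^i$, and let $L$ be the smallest $l$ with $a_l\ge2i$. For large $n$ the definitions give
$$\sum_{l\le l_0}R_l\le120e^i,\qquad \delta_{l_0+1}\ge e^{-i/2}/8,\qquad a_{l_0+2}\ge\log(i/2). \tag{7}$$
Using $a_{l_0}=a_{l_0+2}^{1/4}$, we also have
$$\delta_{l_0}\le i^{-8},\qquad \delta_L\le n^{-5},\qquad l_0<L\lesssim\log\log i. \tag{8}$$

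Let $T$ record, for each level, which consecutive order statistics share a cell. It is a function of $X$.

The *untruncated scheme* is the same system of cells, except that at levels $l>l_0$ we use all the members of $\mathcal P_\delta$ in place of the truncation. Let $T^*$ be the analogue of $T$ in this scheme, and put $\mathsf K_n(t)=\mathfrak L(\mathbf U|T^*=t)$. Every possible value of $T$ is a possible value of $T^*$.

The first lemma removes the labels and the truncation.

**Lemma 3.** *Almost surely, $\mathbb E_\omega\|\mathfrak L(\mathbf U|X)-\mathsf K_n(T)\|\to0$.*

The second is a deterministic bound. Let $N$ be the number of cells of level $l_0$ that contain a selected point. Let $N_l$ be the number of cells of level $l$ that contain a selected point and at least one other sample point.

**Lemma 4.** *For $b\ge3$, the total variation distance between $\lambda$ and the law of $V$ under $\mathsf K_n(T)$ is*
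$$\lesssim b^{-1/2}\Big(e^i\sqrt N+\sum_{l>l_0}\sqrt{N_l}+\sqrt{k\delta_{l_0}}\Big).$$

The third says that cells of intermediate length take up little room.

**Lemma 5.** *Almost surely, for all large $n$, there are sets $W'\subset W\subset(0,1)$, depending only on $n$ and the cells, with*
$$|W'|\le e^{-6i},\qquad |W|\lesssim \frac{L^2}{i\log i},$$
*and such that:*

*(a) every cell of level $l_0$ and length at most $n^{-1/3}$ lies in $W'$;*

*(b) every cell of level at most $L$ and length in $[n^{-3},n^{-1/3}]$ lies in $W$;*

*(c) the squared lengths of the cells of level $L$ sum to at most $n^{-3}$.*

### 2.3. Conclusions and remarks

Each ingredient of the prior hides one kind of information about $V$. The labels leave only the grouping of the observations visible. The scale invariance of (2) ensures that groups inside a block say nothing about the probability of that block. What remains comes from groups that contain a selected point, and the random choice of $\delta$ makes these rare at every large $n$.

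The construction proves existence. It is not intended for computation.

## 3. The BvM statement for arbitrary priors

**Theorem 2.** *Suppose that $k_n^2\ge\varphi_\gamma(n)$ for some $\gamma>1$ and all large $n$. Then for every prior $\pi$,*
$$\limsup_{n\to\infty}\mathbb E_Fd_n=1\qquad\text{for $\pi$-almost every }F\in\mathcal C.$$
*In particular, any set $\Theta\subset\mathcal C$ for which the BvM statement holds is $\pi$-null.*

### 3.1. A statistic that predicts the estimation error

The proof uses a statistic that involves neither the prior nor any smoothness of $F$.

Transport the dyadic intervals of $(0,1)$ to $\mathbb R$ by a fixed increasing homeomorphism, and put $m=\lfloor n^{1/10}\rfloor$. A *cluster* is the set of observations in a maximal dyadic interval containing at most $m$ observations. It is a right or a left cluster according as that interval is the right or the left half of its parent.

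If $X_{(r)}$ is the $s$-th point from the right in a right cluster of size $M$, put
$$\psi_r=1-\frac{3s}{2M+1},\qquad \chi_r=\mathbf 1\{M\ge2\}.$$
Otherwise put $\psi_r=\chi_r=0$. Then $|\psi_r|\le\chi_r$, and summation over one right cluster gives
$$\sum s\,\psi_r=0,\qquad \sum\psi_r=\frac{M(M-1)}{4M+2}\ge\frac1{10}\sum\chi_r. \tag{9}$$

Write $\Gamma_r=(n+1)F(X_{(r)})$. With $j$ ranging over $1\le j\le 2n/(3b)$, define
$$S=\sum_j\psi_{jb}\big(\Gamma_{(j+1)b}-\Gamma_{jb}-b\big),\qquad D=\sum_j\chi_{jb},\qquad \hat w_n=\frac1n\sum_{m<r\le2n/3}\chi_r .$$
The variables $D$ and $\hat w_n$ are functions of $X$, and $S=S(X,V)$.

If $X$ is held fixed and $V$ is drawn from $\lambda$, then $S$ has mean zero and variance at most $bD$. Under the true joint law it has a positive drift.

**Lemma 6.** *Let $b=n^{1/2+o(1)}$. There are measurable functions $w_n:\mathcal C\to[0,1]$ such that, uniformly in $F\in\mathcal C$ and with $\mu=nw_n(F)/b$,*
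$$\mathbb E_F(\hat w_n-w_n(F))^2\lesssim m/n,\qquad \mathbb P_F\big(D\le\mu/2\ \text{ or }\ S\le D/40\big)\lesssim b/\mu .$$

Let $\tilde w_n$ be the function obtained by interchanging left and right, and put $n_i=\lfloor\exp(1.1^i)\rfloor$.

**Lemma 7.** *For every $F\in\mathcal C$ we have $\sum_i\big(w_{n_i}(F)+\tilde w_{n_i}(F)\big)=\infty$.*

### 3.2. Conclusions and remarks

These lemmas explain the iterated logarithm. The drift is detectable when $\mu/b\asymp k^2w_n/n$ is large. By Lemma 7, the proportion of observations in nontrivial clusters cannot be summable on the scale $i\asymp\log\log n$. The prior of Section 2 keeps this proportion close to the boundary of summability.

Theorems 1 and 2 concern the error of $F_n$ at equally spaced ranks. They leave the boundary case $\gamma=1$ open. The subsequence in Theorem 2 may depend on $F$, as it does in the results of Cox and Freedman.

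## 4. Appendix

**Lemma 8.** *Let $G$ be a finite product of Gamma laws with shapes at least $b\ge3$.*

*(i) Suppose that $dP/dG\propto e^H$, where $H$ is smooth and $\sum_j(s_j\partial_jH(s))^2\le\Lambda^2$ for all $s$. Then $\|P-G\|\le\Lambda/\sqrt b$.*

*(ii) The translate of $G$ by a vector $z$ is within $|z|_2/\sqrt b$ of $G$.*

**Lemma 9.** *Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate one on $(0,\infty)$, and let $0\le m<b$. If $|g|\le1$ and $b^{-1}\int|g|\le\mu$, then*
$$\mathbb E\Big(\sum_{j\ge1}g(\Gamma_{jb-m})-\frac1b\int g\Big)^2\lesssim b(\mu+b).$$

## 5. Proofs of the results

*Proof of Lemma 1.* Take a Poisson process of pairs $(t,z)$ in $(0,\infty)^2$ with intensity $dt\,z^{-1-\alpha}dz$. Lay intervals of the lengths $z$ with $t\le t_0$ end to end, in the order of $t$. Integrating the law of this configuration over $t_0\in(0,\infty)$ gives a $\sigma$-finite measure $\mathbf M$.

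Multiplying all lengths by $c$ maps $\mathbf M$ to $c^{-\alpha}\mathbf M$. Hence $\mathbf M$ is the product of a measure $Cx^{\alpha-1}dx$ for the total length and a probability law for the normalised configuration. The latter defines $\mathcal P_\delta$.

By the Mecke formula, marking $K$ intervals decomposes $\mathbf M$ into the product of $K+1$ copies of $\mathbf M$ and $K$ copies of $z^{-1-\alpha}dz$. Disintegration with respect to the total length gives (2), with independent rescaled copies in the complementary intervals. Taking $K=1$ and weighting by $z_1/x$ gives (ii). ∎

*Proof of Lemma 2.* Let $p_A$ be the mass function of $\xi_A$. For $A,B$ of equal size, Markov's inequality gives
$$\mathbb P\big(|p_B(\xi_A)/p_A(\xi_A)-1|>s\big)\le2\epsilon/s.$$
Choose $s\in(0,1)$ with $(1+s)/(1-s)\le e^\eta$. Then take $\epsilon$ small enough for a union bound over $A$ and $B$. ∎

*Proof of Proposition 1.* The posterior increments of $V$ are Dirichlet with parameters $b^{(j)}+c_j$. Here $c_j$ is the base measure of the $j$-th block, minus one if $j=k$, so that $|c|_1\le A+1$. Apply Lemma 8(i) with $H=\sum_jc_j\log s_j$, and normalise the Gamma vectors. ∎

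*Proof of Lemma 3.* The ordered sample is equivalent to $T$ together with the labels of the occupied cells. The order of arrival is independent of everything else.

Condition first on $T$ and on these labels up to some finite level. By Bayes' formula, the resulting law of the cells and of $\mathbf U$ has a density with respect to their law given $T$, proportional to
$$\prod_v p_{A_v}(x_v).$$
The product is over the occupied parent cells $v$. The tuple $x_v$ lists the observed labels of the children of $v$, and $A_v$ is the unobserved set of their positions.

A factor is constant if all children of $v$ are occupied. It varies by a ratio of at most $e^{\eta_l}$ if $x_v$ is an $\eta_l$-neutral tuple of level $l$. Suppose that all cells of level $l_1$ are occupied, and that all label vectors of later levels have only neutral subtuples. The product then varies by a ratio of at most
$$\exp\Big(\sum_{l>l_1}M_1\cdots M_{l-1}\eta_l\Big)=\exp(2^{-l_1}).$$
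Martingale convergence in the number of revealed levels gives $\|\mathfrak L(\mathbf U|X)-\mathfrak L(\mathbf U|T)\|\le2^{-l_1}$ on this event.

By Borel–Cantelli, neutrality holds almost surely for all large $l_1$. For fixed $l_1$, all cells of that level are occupied with $\mathbb P_\omega$-probability tending to one. Thus $\mathbb E_\omega\|\mathfrak L(\mathbf U|X)-\mathfrak L(\mathbf U|T)\|\to0$ almost surely.

Next, couple the two schemes by using the same sample points, and the same partitions in all common cells. Then $T=T^*$ unless two sample points share a remainder of some level $l>l_0$. Such levels have $R_l>20\log n$, so (5) gives
$$\mathbb P(T\ne T^*)\le n^2\sum_{l>l_0}(2/3)^{R_l}\le3n^{-6}.$$
Comparing the joint laws of $(T,\mathbf U)$ and $(T^*,\mathbf U)$, we obtain
$$\mathbb E\|\mathfrak L(\mathbf U|T)-\mathsf K_n(T)\|\le2\,\mathbb P(T\neq T^*).$$
This is summable in $n$, so the corresponding $\mathbb E_\omega$-expectation tends to zero almost surely. ∎

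*Proof of Lemma 4.* We work in the untruncated scheme.

*Step 1: the conditional density.* Count each round of a level $l\le l_0$ as one generation, and each later level as one generation. A *node* is an interval that is split at some generation and holds at least two sample points. It is *ternary* if it is split in one of the rounds, and *stable* otherwise. There are finitely many nodes. The *cuts* of a ternary node are its two division points. The cuts of a stable node are the endpoints of its occupied members.

Let $\mathcal G$ consist of $T^*$, the value of $\delta$ at each node, and the numbers of sample points in the three parts of each ternary node. The asserted bound depends only on $T^*$. By convexity it suffices to prove it conditionally on $\mathcal G$.

Given $\mathcal G$, the order of the cuts and sample points is fixed. Their joint density is proportional to the product $f$ of the factors (2) over stable nodes and (3) over ternary nodes. Each factor is homogeneous, of degree equal to minus the number of its cuts.

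Integrating out the sample points shows that the nodes are divided in independent Dirichlet proportions, with parameters
$$(\alpha+n_0,\ \delta+n_1,\ \alpha+n_2)\qquad\text{or}\qquad(\alpha,\ n_1-\alpha,\ \alpha,\dots,n_K-\alpha,\ \alpha), \tag{10}$$
where the $n_h$ count the points in the parts.

For a node $v$ with $n_v$ points, let $q_v$ be the sum of its parameters. Let $p_v$ be the parameter that its parent attaches to it, with $p_v=n+1$ for the root. Then
$$|p_v-n_v|\le1,\qquad n_v\le q_v\le n_v+2, \tag{11}$$
and $p_v\le q_v$ unless $v$ is a stable node with a ternary parent.

Now stretch the whole configuration by an independent Gamma$(n+1)$ factor. The cuts and sample points divide it into *pieces*. By homogeneity, the lengths $x_e$ of the pieces have density proportional to $f(x)\exp(-\sum_e x_e)$ on the positive orthant. The selected points group the pieces into $k$ blocks.

Let $G=\bigotimes_j\mathrm{Gamma}(b^{(j)})$. It suffices to compare the law of the block lengths with $G$, because normalisation cannot increase total variation.

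*Step 2: isolated selected points.* Call a member of a stable node *frozen* if it contains a selected point and no other sample point. It consists of two pieces, which we also call frozen. By (10) and (11), its length $z$ satisfies
$$\mathbb E[z^2|\mathcal G]=\delta(\delta+1)\prod_v\frac{p_v(p_v+1)}{q_v(q_v+1)}\le3\delta_{l_0}. \tag{12}$$
The product is over the nodes containing the member. At most one of its factors exceeds $1$, and that factor is at most $2$.

Let $s_j$ be the total length of the non-frozen pieces of block $j$. Let $c_j$ count the cuts in this block that are not endpoints of frozen members. The block has $b^{(j)}+c_j$ non-frozen pieces.

Condition further on the lengths of the frozen pieces and on the ratios $x_e/s_j$ of the others. The law of $s=(s_j)$ then has a $G$-density proportional to $e^H$, where
$$H=\log f+\sum_jc_j\log s_j.$$

*Step 3: the gradient of $H$.* For an interval $I$ made of pieces, put $\theta_j(I)=s_j\partial_j\log|I|$. This is the fraction of $|I|$ taken up by non-frozen pieces of block $j$, so $\sum_j\theta_j(I)\le1$.

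Write $s_j\partial_jH=\sum_v\rho_{v,j}$, where $\rho_v$ collects the contributions of the factor and the cuts of node $v$. If $v$ contains no selected point, it lies in one block and has no frozen piece, so $\rho_v=0$ by homogeneity. Consequently $\rho_{v,j}\ne0$ only if $v$ contains a selected endpoint of block $j$. For given $j$, this allows at most two nodes in each generation.

For a ternary node, (3) gives $|\rho_v|_1\le4$. A generation of ternary nodes has at most $N$ nodes containing a selected point. It therefore contributes a vector of Euclidean norm at most $\sqrt{32N}$.

For a stable node, name the intervals in (2) by their lengths. Then
$$\rho_{v,j}=\delta\Big\{\theta_j(v)-\sum_h\theta_j(y_h)+\sum_h\theta_j(z_h)\Big\}+\sum_h\big\{c_j(z_h)-2\theta_j(z_h)\big\},$$
where $c_j(z_h)$ is the number of endpoints of $z_h$ counted in $c_j$.

Consider the first brace. Each $\theta_j(y_h)$ is $0$ or $1$, and those equal to $1$ are consecutive. The members lying between them have $\theta_j=1$, and at most two other members meet block $j$. Hence the first brace has absolute value at most $3$.

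A term of the second sum vanishes if $z_h$ is frozen or contains no selected point. There are $N_l$ other members at level $l$. Each gives a vector of $|\cdot|_1$-norm at most $4$, and each $j$ occurs for at most two of them. Thus level $l>l_0$ contributes a vector of Euclidean norm at most $6\delta_l\sqrt k+\sqrt{32N_l}$.

Summing over generations and using (7), we may apply Lemma 8(i) with
$$\Lambda\lesssim e^i\sqrt N+\sum_{l>l_0}\sqrt{N_l}+\delta_{l_0}\sqrt k.$$

The block lengths are the translate of $s$ by a vector determined by the frozen pieces. By (12), its expected squared norm given $\mathcal G$ is at most $6k\delta_{l_0}$. Apply Lemma 8(ii) and average over the conditioning. ∎

*Proof of Lemma 5.* Let $Y_l(u)$ be minus the logarithm of the length of the level $l$ cell of $u$ relative to its parent. Put $t=e^i/(3L)$, and define
$$W'=\bigcup_{l\le l_0}\{Y_l\ge t\},\qquad W=W'\cup\bigcup_{l_0<l\le L}\{t\le Y_l\le9e^i\}.$$
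On a cell $I$ of level $l$ we have $Y_1+\dots+Y_l=-\log|I|$. This gives (a) and (b). Property (c) follows from (6), (8), Markov's inequality and Borel–Cantelli.

For an independent uniform $u$ we have $Y_l(u)\le-\log Z$, with $Z$ as in (4), and equality holds unless $u$ lies in a remainder. By (4) and (7),
$$\mathbb E|W'|\le2L\exp\big(-e^{i/2}/(24L)\big).$$
The sets depend on $n$ only through $i$. Markov's inequality and Borel–Cantelli in $i$ give $|W'|\le e^{-6i}$ eventually.

Now let $l_0<l\le L$. By (5), the probability that $u$ lies in a remainder of relative length at least $\exp(-9e^i)$ is at most $\exp(9e^i)(2/3)^{R_l}\le\exp(-e^i)$. Hence
$$\mathbb P(t\le Y_l\le9e^i)\le2\,\mathbb E\big(e^{-\delta t}-e^{-9\delta e^i}\big)+\exp(-e^i).$$

The variable $y=\log(1/\delta)$ has density at most $1/(y(a_{l+1}-a_l))$. For $y>i/2$ this is $\lesssim1/(i\log i)$, by (7). For $y\le i/2$ we have $e^{-\delta t}\le\exp(-e^{i/2}/(3L))$. Since
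$$\int_0^\infty\big(e^{-\delta t}-e^{-9\delta e^i}\big)\frac{d\delta}\delta=\log(27L),$$
we obtain $\mathbb P(t\le Y_l\le9e^i)\lesssim L/(i\log i)$.

The measure of $\{t\le Y_l\le9e^i\}$ has the form $\sum_I|I|\zeta_I$. Here $I$ runs over the cells of level $l-1$, and the $\zeta_I\in[0,1]$ are i.i.d. and independent of those cells. By (6) and (8), its variance is at most $2i^{-8}$. It therefore exceeds its mean by $i^{-2}$ with probability at most $2i^{-4}$. A union bound over $l$ and Borel–Cantelli in $i$ give the bound on $|W|$. ∎

*Proof of Theorem 1.* Fix a realisation for which Lemmas 3 and 5 hold. Neither lemma involves $b$.

(i) We may assume $0<\gamma<1$, so that $k^2\lesssim n\,i(\log i)^\gamma$. The selected points have intensity
$$n\sum_{j<k}\mathbb P\big(\mathrm{Bin}(n-1,u)=jb-1\big)\lesssim k+\sqrt{\frac n{u(1-u)}}.$$
Indeed, a unimodal law gives each residue class modulo $b$ a mass of at most $1/b$ plus its largest atom.

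Let $\nu(A)$ be the expected number of selected points in a set $A$. Then $\nu(A)\lesssim k|A|+\sqrt{n|A|}$. Since $b\ge n/(2k)$,
$$\nu(A)/b\lesssim k^2|A|/n+\sqrt{k^2|A|/n}.$$
In particular,
$$\nu(W')/b\lesssim e^{-5i/2},\qquad \nu(W)/b\lesssim L(\log i)^{(\gamma-1)/2}.$$

Each level has at most $n^{1/3}$ cells longer than $n^{-1/3}$. The expected number of its cells that are shorter than $n^{-3}$ and hold two sample points is at most $1/n$. So (a) and (b) of Lemma 5 give
$$\mathbb E_\omega N\le n^{1/3}+\nu(W'),\qquad \mathbb E_\omega N_l\le n^{1/3}+\nu(W)+1\quad(l\le L).$$
By (c), all $N_l$ with $l\ge L$ vanish with probability at least $1-1/n$. Lemmas 3 and 4 now yield
$$\mathbb E_Fd_n\lesssim (e^i+L)\sqrt{n^{1/3}/b}+e^{-i/4}+L^{3/2}(\log i)^{(\gamma-1)/4}+\sqrt{\delta_{l_0}k^2/n}+o(1).$$
Every term tends to zero, by (8) and the bounds $e^i\le\log n$ and $b\ge n^{0.49}$.

(ii) The predictive probabilities are the posterior means of the spacings $U_{(r+1)}-U_{(r)}$. The spacings sum to one. By Lemma 3, we may therefore compute their means under $\mathsf K_n(T)$, with a total error of expectation $o(1)$.

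Call $r$ *regular* if, for some $l\in[l_0,L)$, the points $U_{(r)}$ and $U_{(r+1)}$ share a cell $v$ of level $l$ holding at least $\sqrt n$ points, and each is alone in its cell of level $l+1$. This is a property of $T$.

Given $\mathcal G$, a point that is alone in its cell is uniform there. By (10), a regular spacing takes up a mean fraction $(\delta/2+\alpha+\delta/2)/q_v=1/q_v$ of $v$. By (11), its mean is
$$\frac1{q_{\rm root}}\prod_{v'}\frac{p_{v'}}{q_{v'}}\ge\frac{(1-3/\sqrt n)^{120e^i+L}}{n+2}=\frac{1-o(1)}{n+1},$$
where $v'$ runs over the non-root nodes containing $v$, including $v$ itself. Since the means sum to one, it remains to show that the expected number of irregular $r$ is $o(n)$.

Call a cell of level at most $L$ *large* if it is longer than $n^{-1/3}$. There are at most $(L+1)n^{1/3}$ large cells. By Lemma 5, the last large cell of a point outside $W$ has level in $[l_0,L)$, and its next cell is shorter than $n^{-3}$. With probability at least $1-L/n$, no such short cell holds two points.

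On this event, an index $1\le r<n$ is regular unless one of the following occurs:

- one of its two points lies in $W$;
- its spacing contains an endpoint of a large cell;
- its points lie in a large cell holding fewer than $\sqrt n$ points.

The expected number of these exceptions is at most $2n|W|+O(Ln^{5/6})=o(n)$. ∎

*Proof of Lemma 6.*

*Step 1: reduction to a Poisson process.* The map $(n+1)F$ carries the dyadic intervals to a binary hierarchy of subintervals of $(0,n+1]$, some possibly empty. Extend this hierarchy to $(0,\infty)$ by repeatedly doubling the root and subdividing the new halves dyadically.

For $r>m$, the variables $\psi_r$ and $\chi_r$ are fixed functions of $\Gamma_{r-m},\dots,\Gamma_{r+m}$. Indeed, an interval containing $\Gamma_r$ holds more than $m$ points exactly when it holds more than $m$ of these. Thus $S$, $D$ and $\hat w_n$ depend only on $\Gamma_1,\dots,\Gamma_{n'}$, where $n'=\lfloor3n/4\rfloor$.

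With respect to the law of the first $n'$ points of a Poisson process of rate one, this vector has density
$$\frac{\mathbb P\big(\mathrm{Poi}(n+1-x_{n'})=n-n'\big)}{\mathbb P\big(\mathrm{Poi}(n+1)=n\big)}\,\mathbf 1\{x_{n'}<n+1\}.$$
By Stirling's formula this is bounded. It therefore suffices to prove the two bounds when $(\Gamma_r)$ is a Poisson process, which we now assume. Put $\mathcal F_r=\sigma(\Gamma_1,\dots,\Gamma_r)$.

*Step 2: cancellation on clusters.* Put
$$\zeta_r=\psi_r(\Gamma_{r+m}-\Gamma_r-m-1).$$
Let $g_\chi(x)$, $g_\psi(x)$ and $g_\zeta(x)$ be the conditional means of $\chi_r$, $\psi_r$ and $\zeta_r$ given $\Gamma_{r-m}=x$. They do not depend on $r$. Define
$$w_n(F)=\frac1n\int_0^{2n/3}g_\chi .$$

Let $I$ be a right half in the hierarchy. The event that $I$ carries a right cluster of size $M$ depends only on the counts in $I$ and in its left sibling. Given this event, the points of $I$ are independent and uniform, and the process to the right of $I$ is still Poisson. For the $s$-th point from the right, the conditional mean of $\Gamma_{r+m}-\Gamma_r-m-1$ is therefore
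$$\frac{s|I|}{M+1}+(m-s+1)-m-1=s\Big(\frac{|I|}{M+1}-1\Big).$$
By (9), the sum of $\zeta_r$ over the cluster has conditional mean zero.

Campbell's formula gives
$$\int_x^{x'}g_\zeta=\mathbb E\sum_{r>m}\zeta_r\mathbf 1\{x<\Gamma_{r-m}\le x'\}.$$
Compare the last sum with the sum over all right clusters whose interval ends in $(x,x']$, which has mean zero. The two differ only at ranks within $m$ of the number of points in $(0,x]$ or in $(0,x']$. The absolute values of these terms have total expectation $O(m^2)$. The same argument applies to $\psi_r-\chi_r/10$, whose cluster sums are nonnegative by (9). Hence
$$\sup_{x<x'}\Big|\int_x^{x'}g_\zeta\Big|\lesssim m^2,\qquad \mu':=\frac1b\int_0^{2n/3}g_\psi\ge\frac\mu{10}-O(m/b). \tag{13}$$

*Step 3: second moments.* Decompose
$$S=\sum_j\psi_{jb}+\sum_j\zeta_{jb}+\sum_j\psi_{jb}\big(\Gamma_{(j+1)b}-\Gamma_{jb+m}-(b-m)\big)=S_1+S_2+S_3.$$

The variables $\psi_{jb}-g_\psi(\Gamma_{jb-m})$ are bounded martingale differences, so their sum has second moment $O(k)$. Replacing the range $jb\le2n/3$ by $\Gamma_{jb-m}\le2n/3$ changes a number of terms whose second moment is $O(1+n/b^2)$. As $|g_\psi|\le g_\chi$, Lemma 9 gives the first of the following bounds. The second is obtained in the same way:
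$$\mathbb E(S_1-\mu')^2\lesssim b(\mu+b),\qquad \mathbb E(D-\mu)^2\lesssim b(\mu+b).$$

Given $\mathcal F_{(j-1)b+m}$, the variable $\Gamma_{jb-m}$ has a unimodal density with maximum $O(b^{-1/2})$. The level sets of this density are intervals. Integrating (13) over them gives
$$\big|\mathbb E[\zeta_{jb}|\mathcal F_{(j-1)b+m}]\big|\lesssim m^2/\sqrt b.$$
Also $\mathbb E\zeta_r^2\lesssim m$, and $\zeta_{jb}$ is $\mathcal F_{jb+m}$-measurable. Therefore
$$\mathbb ES_2^2\lesssim km+k^2m^4/b=n^{9/10+o(1)}\lesssim b^2 .$$

The $j$-th term of $S_3$ is centred given $\mathcal F_{jb+m}$. Thus $\mathbb ES_3^2\le b\,\mathbb ED\lesssim b(\mu+b)$.

We may assume that $\mu/b$ exceeds a large constant, since otherwise the probability bound is trivial. By (13) and Chebyshev's inequality, the relations $\mu/2<D\le2\mu$ and $S>\mu/20$ then hold outside an event of probability $O(b/\mu)$. They imply $S>D/40$.

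Finally, the variables $\chi_r-g_\chi(\Gamma_{r-m})$ are bounded, centred, and uncorrelated at lags of at least $2m$. The sum of $g_\chi(\Gamma_r)$ over $\Gamma_r\le2n/3$ has mean $nw_n$ and variance at most $n$. Changing the range of summation as above costs $O(n)$ in second moment. Hence $\mathbb E(n\hat w_n-nw_n)^2\lesssim nm$. ∎

*Proof of Lemma 7.* Write $m_i=\lfloor n_i^{1/10}\rfloor$. Let $W_i$ be the union of the intervals $F(J)$, with $J$ dyadic, whose length lies in $[1/n_i,\ m_i/(2n_i)]$.

We have $m_{i+1}/n_{i+1}\asymp n_i^{-0.99}$, so these ranges cover a right neighbourhood of zero. Because $F$ is continuous, all but countably many $u\in(0,1)$ lie in intervals $F(J)$ of arbitrarily small positive length. Each such $u$ belongs to infinitely many $W_i$. Hence
$$\sum_i\big|W_i\cap[0.4,0.6]\big|=\infty .$$

Take $n=n_i$, condition on $F(X_1)=u\in W_i\cap[0.4,0.6]$, and choose a corresponding $J$. With probability bounded away from zero, $J$ holds between $1$ and $m-1$ other observations, and the rank of $X_1$ lies in $[0.35n,0.65n]$. Then $X_1$ belongs to a cluster of size at least two, and it is counted in $\hat w_n$ or in its mirror image.

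By exchangeability and the first bound of Lemma 6,
$$w_{n_i}+\tilde w_{n_i}\ge c\,\big|W_i\cap[0.4,0.6]\big|-O(n_i^{-0.45})$$
for some $c>0$. Sum over $i$. ∎

*Proof of Theorem 2.* Replacing $b$ by a multiple of itself replaces $V$ by a subvector, which cannot increase $d_n$. Since $\log\log n_i\asymp i$, we may assume that
$$b_{n_i}^2\asymp\frac{n_i}{i(\log i)^\gamma}.$$

By Lemma 7 and symmetry, it suffices to treat the set
$$A=\Big\{F\in\mathcal C:\sum_iw_{n_i}(F)=\infty\Big\},$$
assuming $\pi(A)>0$. The parameter $F$ is almost surely a function of the infinite sample. By Lévy's theorem, the posterior probability of $A$ tends to one almost surely on $\{F\in A\}$. On this event the posteriors under $\pi$ and $\pi(\cdot|A)$ merge in total variation. We may therefore assume $\pi(A)=1$.

Fix $\gamma'\in(1,\gamma)$ and put $\epsilon_i=1/(i(\log i)^{\gamma'})$. Let $\eta$ be an independent uniform variable on $[1,2]$. For a large $i_0$, define
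$$\tau=\inf\{i\ge i_0:w_{n_i}(F)\ge\eta\epsilon_i\},\qquad \hat\tau=\inf\{i\ge i_0:\hat w_{n_i}\ge\eta\epsilon_i\}.$$
Since $\sum_i\epsilon_i<\infty$, the index $\tau$ is finite.

All limits below are for $i_0\to\infty$, under the joint law of $F$, $\eta$ and the sample. By the uniformity of $\eta$ and Lemma 6,
$$\mathbb P(\hat\tau\ne\tau)\le\sum_{i\ge i_0}\epsilon_i^{-1}\,\mathbb E|\hat w_{n_i}-w_{n_i}(F)|\to0.$$

The index $\tau$ is a function of $(F,\eta)$, so Lemma 6 applies conditionally at $n=n_\tau$. There $\mu/b\gtrsim(\log i_0)^{\gamma-\gamma'}$. Consequently, at $n=n_\tau$ and hence also at $n=n_{\hat\tau}$,
$$\mathbb P(S>D/40)\to1,\qquad b/D\to0\ \text{ in probability}.$$

Put $B(X)=\{v:S(X,v)>D/40\}$. The event $\{\hat\tau=i\}$ depends only on $\eta$ and $X_1,\dots,X_{n_i}$. So the posterior probability of $\{V\in B(X)\}$ at time $n_{\hat\tau}$, taken as zero if $\hat\tau=\infty$, has expectation tending to one. On the other hand, Chebyshev's inequality gives $\lambda(B(X))\le1600\,b/D$.

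It follows that $d_{n_{\hat\tau}}\to1$ in probability, and so $\mathbb Ed_{n_\tau}\to1$. Conditioning on $(F,\eta)$ gives
$$\mathbb Ed_{n_\tau}\le\int\sup_{n\ge n_{i_0}}\mathbb E_Fd_n\ \pi(dF).$$
By bounded convergence, $\int\limsup_n\mathbb E_Fd_n\,\pi(dF)=1$. The integrand is at most one, which proves the theorem. ∎

*Proof of Lemma 8.* (i) Put $h=(dP/dG)^{1/2}$. The Brascamp–Lieb inequality [2] bounds a variance under a strictly log-concave law by the expected quadratic form of the gradient in the inverse Hessian of the potential. For $G$ it gives
$$\mathrm{Var}_G\,h\le\frac1{b-1}\sum_j\int(s_j\partial_jh)^2dG\le\frac{\Lambda^2}{4(b-1)}.$$
Now use $\|P-G\|^2\le1-(\int h\,dG)^2=\mathrm{Var}_G\,h$.

(ii) The Fisher information for the location of Gamma$(\beta)$ is $1/(\beta-2)$. The square roots of the two densities are therefore within $|z|_2/(2\sqrt{b-2})$ in $L^2$, and this bounds the total variation distance. ∎

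*Proof of Lemma 9.* For $1\le a\le b$, the points $\Gamma_a,\Gamma_{a+b},\dots$ have intensity $h_a(t)=\mathbb P(\mathrm{Poi}(t)\equiv a-1\bmod b)$. Fourier inversion on $\mathbb Z/b\mathbb Z$ gives
$$\int_0^\infty\Big|h_a(t)-\frac1b\Big|dt\le\frac1b\sum_{l=1}^{b-1}\frac1{1-\cos(2\pi l/b)}\le b. \tag{14}$$

Put $Y_j=\Gamma_{jb-m}$, $\Sigma=\sum_jg(Y_j)$ and $\Phi(x)=b^{-1}\int_x^\infty g$, so that $|\Phi|\le\mu$. By (14) and the Markov property,
$$\mathbb E\Sigma=\Phi(0)+O(b),\qquad \mathbb E\sum_j|g(Y_j)|\le\mu+b,\qquad \mathbb E\Big[\sum_{j'>j}g(Y_{j'})\Big|Y_j\Big]=\Phi(Y_j)+O(b).$$
Expand the square and apply (14) once more, to $g\Phi$:
$$\mathbb E\Sigma^2=2\,\mathbb E\sum_j(g\Phi)(Y_j)+O(b(\mu+b))=\frac2b\int g\Phi+O(b(\mu+b)).$$
The main term equals $\Phi(0)^2$. Hence $\mathbb E(\Sigma-\Phi(0))^2\lesssim b(\mu+b)$. ∎
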